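# Limits of Wavelet Denoising for High-Order α-Stable Processes, and Near-Optimality of Splines in the Cauchy Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error of coefficient-wise wavelet denoising of a self-similar symmetric α-stable process of order γ increases with a single number, the $L_\alpha$ norm of the γth integral of the mother wavelet. We study the infimum of this number over all real dyadic orthonormal wavelets. For $0<\alpha\le2$ and $\gamma\ge1$, it equals $\pi^{-\gamma}\gamma^{1/\alpha-1}$ up to factors that depend only on α. In the Cauchy case α = 1, for integer orders $\gamma=n\to\infty$, it equals**

$$\frac{2\sqrt2}{\pi^{n+1}}\Big(1-\frac56\,9^{-n}-\frac3{10}\,25^{-n}-\frac89\,36^{-n}+o(36^{-n})\Big).$$

**The Battle–Lemarié spline wavelet attains the first three terms and, for α = 1, outperforms every Meyer wavelet at every integer order. An explicit perturbation of it attains the fourth term. For $1<\alpha<2$ and multiresolution wavelets, we enclose the leading constant as $\gamma\to\infty$ between two closed-form expressions.**

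***Index Terms*—α-stable processes, denoising, lower bounds, Meyer wavelets, spline wavelets.**

## I. Introduction

Integrating a symmetric α-stable (SαS) white noise γ times gives a self-similar signal whose smoothness is set by γ and whose sparsity is set by α [2]. Pad, Alishahi, and Unser [1] considered the removal of white Gaussian noise from such a signal by optimal shrinkage of each wavelet coefficient. They showed that the resulting error is an increasing function of the $L_\alpha$ norm of the γth integral of the mother wavelet. They minimized this criterion numerically over Meyer wavelets and compared the outcome with Daubechies wavelets. Their one analytic minimizer is the Shannon wavelet for α = 2, in agreement with [3]. For α < 2, their comparison leaves open how much could be gained outside these two families.

The criterion is also the best constant in the bound of a wavelet coefficient by a norm of the γth derivative of the signal. Constants of this kind, with norms taken in the Fourier domain, have been evaluated for Daubechies and semiorthogonal spline wavelets [5]–[7]. Those works concern particular families. For γ = 1, numerical evidence in favor of the Haar basis appears in [4], and the $L_1$ norms of the primitives of general bases are studied in [8]. To our knowledge, the dependence of the optimal criterion on γ has not been determined for any α < 2.

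Our objective is to find the limit that no wavelet can pass. We obtain its order of magnitude for every α, and our main result is a four-term expansion for α = 1 and large integer orders. In that case the spline wavelet of Battle [9] and Lemarié [10] is within a relative distance of about $\frac89 36^{-n}$ from the optimum. Every Meyer wavelet is at a relative distance of at least about $\frac56 9^{-n}$.

The method is to test the integrated wavelet against a square wave, a classical device in $L_1$ approximation. Orthonormality nearly fixes the value of this test, and the test is exact for the spline wavelet. Lowering its value appreciably forces the zeros of the integrated wavelet off a lattice, which has a quadratic cost. The constant 8/9 comes from the balance of these two effects.

Sections II and III give the background and the problem. Section IV treats general α. Section V compares spline and Meyer wavelets for α = 1, and Section VI contains the main result. The proofs are in the appendices.

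## II. Notations and Preliminaries

### A. Notations

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$, $\operatorname{sinc}x=(\sin x)/x$, and $\operatorname{sq}(t)=\operatorname{sgn}\sin\pi t$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. Throughout,

$$\kappa=\frac{2\sqrt2}{\pi},\qquad \Lambda_n=\sum_{k\ge0}(2k+1)^{-2n}.$$

### B. Orthonormal Wavelets

A *wavelet* is a real function ψ such that $\{2^{j/2}\psi(2^j\cdot-k)\}_{j,k\in\mathbb Z}$ is an orthonormal basis of $L_2(\mathbb R)$. We use the following facts from [12, Chs. 2 and 7]. Almost everywhere,

$$\sum_{k\in\mathbb Z}|\hat\psi(\omega+2\pi k)|^2=\sum_{j\in\mathbb Z}|\hat\psi(2^j\omega)|^2=1.\tag{1}$$

Consequently, the even function

$$\Phi(\omega)=1-\sum_{j\ge0}|\hat\psi(2^{-j}\omega)|^2\tag{2}$$

equals $\sum_{j\ge1}|\hat\psi(2^j\omega)|^2$ a.e., and $\int_0^\infty\Phi=\pi$.

A *multiresolution wavelet* has a scaling function φ and $2\pi$-periodic filters $m_0,m_1$ such that, a.e.,

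$$\hat\varphi(2\xi)=m_0(\xi)\hat\varphi(\xi),\quad \hat\psi(2\xi)=m_1(\xi)\hat\varphi(\xi),\quad \begin{pmatrix}m_0(\xi)&m_0(\xi+\pi)\\ m_1(\xi)&m_1(\xi+\pi)\end{pmatrix}\text{ is unitary}.\tag{3}$$

Then $|\hat\varphi|^2=\Phi$ and $\sum_k\Phi(\omega+2\pi k)=1$ a.e. By the theorem of Gripenberg and Wang, every wavelet for which this last sum is positive a.e. is a multiresolution wavelet.

Conversely, suppose that smooth filters with real coefficients form a unitary matrix as in (3), that $m_0(0)=1$, and that $m_0$ has no zero on $[-\pi/2,\pi/2]$. Then $\hat\varphi(\omega)=\prod_{j\ge1}m_0(2^{-j}\omega)$ and (3) define a wavelet [13].

A *Meyer wavelet* is a multiresolution wavelet with spectrum in $2\pi/3\le|\omega|\le8\pi/3$. We call it *symmetric* if $e^{i\omega/2}\hat\psi(\omega)$ is real. The profiles optimized in [1] are of this kind.

### C. Splines

Let $M$ be the centered B-spline of order $2n$. It is supported on $[-n,n]$, and $\hat M(\omega)=\operatorname{sinc}^{2n}(\omega/2)$. The Euler–Frobenius polynomial factors as [14]

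$$E(\omega)=\sum_kM(k)e^{-ik\omega}=\sum_k\hat M(\omega+2\pi k)=c\prod_{j=1}^{n-1}(1+\lambda_je^{i\omega})(1+\lambda_je^{-i\omega}),\tag{4}$$

with $c>0$ and $0<\lambda_j<1$.

For increasing points $x_i$ and increasing integers $k_j$, the determinant $\det[M(x_i-k_j)]$ is nonnegative. It is positive if all diagonal entries are positive. These are the total positivity of B-splines and the Schoenberg–Whitney theorem [15].

The Battle–Lemarié wavelet $\psi_n$, a spline of degree $n-1$, has the filters

$$m_0(\xi)=\Big(\frac{1+e^{-i\xi}}2\Big)^n\sqrt{\frac{E(\xi)}{E(2\xi)}},\qquad m_1(\xi)=e^{-i\xi}m_0(\pi-\xi).\tag{5}$$

## III. Problem Formulation

Define Ψ by $\hat\Psi(\omega)=(-i\omega)^{-\gamma}\hat\psi(\omega)$. The opposite sign convention amounts to a time reversal. The criterion and its normalized form are

$$J_{\alpha,\gamma}(\psi)=\|\Psi\|_\alpha,\qquad \bar J_{\alpha,\gamma}(\psi)=\pi^\gamma(\pi/\gamma)^{1/\alpha-1}J_{\alpha,\gamma}(\psi).$$

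Both are set to $+\infty$ if $\hat\Psi\notin L_2$.

Let the innovation have dispersion $a^\alpha$ and the noise have variance $\sigma^2$. Under the decay and moment assumptions of [1], the mean averaged estimation error of the best coefficient-wise denoiser is [1, eq. (56)]

$$\mathrm{MAEE}(\psi)=\sum_{j\in\mathbb Z}2^j\,\mathrm{MMSE}\big(2^{j(1/2-1/\alpha-\gamma)}aJ_{\alpha,\gamma}(\psi),\,\sigma\big).\tag{6}$$

Here $\mathrm{MMSE}(a,\sigma)$ is the minimum mean-square error for a scalar SαS variable in Gaussian noise. It increases in both arguments. For $c\ge1$, scaling gives

$$\mathrm{MMSE}(ca,\sigma)=c^2\,\mathrm{MMSE}(a,\sigma/c)\le c^2\,\mathrm{MMSE}(a,\sigma).$$

Hence a wavelet whose criterion is within a factor $c$ of the infimum has an error (6) within a factor $c^2$ of the best possible, at every noise level. Our problem is to determine that infimum. No smoothness or decay is assumed in the lower bounds.

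## IV. Bounds for General α

**Theorem 1:** *For $0<\alpha\le2$ there are constants $0<c_\alpha\le C_\alpha<\infty$ with the following property. For every real $\gamma\ge1$, every wavelet satisfies $\bar J_{\alpha,\gamma}\ge c_\alpha$, and some symmetric Meyer wavelet satisfies $\bar J_{\alpha,\gamma}\le C_\alpha$.*

Thus the restriction to Meyer wavelets in [1] costs at most a factor independent of the order. The wavelets in the proof have a transition band of width $O(1/\gamma)$, which is consistent with the drift toward the Shannon wavelet observed in [1].

For $1<\alpha<2$ the constants can be made explicit. Let $q=\alpha/(\alpha-1)$, $s=\alpha/(2-\alpha)$, and $\mu_\alpha=(\frac1\pi\int_0^\pi|2\cos t|^\alpha dt)^{1/\alpha}$. With $\mathrm B$ the beta function, put

$$K_\alpha^-=\Big(\frac{q^{1/q}}{\alpha^{1/\alpha}}\Big)^{1/2}\bigg(\frac{\mathrm B(\frac{q-2}4,\frac{q-2}4)}{16\pi s}\bigg)^{1/q},\qquad K_\alpha^+=\Big(\frac\pi{2s}\Big)^{1/q}\frac{\Gamma(\alpha/2)^{1/\alpha}}{\sqrt{2\pi\alpha\cos(\pi/q)}}.$$

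**Theorem 2:** *For $1<\alpha<2$,*

$$\liminf_{\gamma\to\infty}\ \inf_{\psi\ \mathrm{multiresolution}}\bar J_{\alpha,\gamma}(\psi)\ge\mu_\alpha K^-_\alpha,\qquad \limsup_{\gamma\to\infty}\ \inf_{\psi\ \mathrm{Meyer}}\bar J_{\alpha,\gamma}(\psi)\le\mu_\alpha K^+_\alpha.$$

Both theorems are proved in Appendix A.

The ratio $K_\alpha^+/K_\alpha^-$ tends to 1 at both ends of the range. Its values at α = 1.2, 1.5, and 1.8 are approximately 1.05, 1.11, and 1.09. The Meyer wavelets used for the upper bound are not symmetric. Their modulus near $\omega=\pi$ imitates that of a spline wavelet of order $\alpha\gamma/(2-\alpha)$.

## V. Spline and Meyer Wavelets for Cauchy Processes

We now set α = 1. The criterion of the spline wavelet can be computed exactly because of a sign property.

**Proposition 1:** *For $\psi=\psi_n$ and $\gamma=n\ge1$, we have $\Psi(t)\sin\pi t\ge0$ for all $t$, and*

$$\bar J_{1,n}(\psi_n)=\frac{\kappa}{\sqrt{\Lambda_n}}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^{2n+1}}<\kappa.\tag{7}$$

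The proof is in Appendix B. It uses the $n$th integral of the compactly supported spline wavelet of Chui and Wang [11], which is known to vanish at the integers. The first two values are $J_{1,1}(\psi_1)=1/4$ and $J_{1,2}(\psi_2)=5\sqrt3/96$.

**Theorem 3:** *Let $\gamma\ge1$ be real.*

1. *Every wavelet satisfies $\bar J_{1,\gamma}\ge\kappa\,(1-\frac23\,4^{-\gamma})$.*
2. *Every Meyer wavelet satisfies $\bar J_{1,\gamma}\ge\kappa$.*
3. *The infimum of $\bar J_{1,\gamma}$ over symmetric Meyer wavelets tends to κ as $\gamma\to\infty$.*

The proof is in Appendix C.

By (7) and Part 2, the spline wavelet is strictly better than every Meyer wavelet at every integer order. By Part 1, no wavelet lowers its criterion by more than 3.2%, 1%, and 0.3% for $n=2$, 3, and 4, respectively.

## VI. The Optimal Criterion for Cauchy Processes of High Order

**Theorem 4:** *As the integer $n$ tends to infinity, the infimum over all wavelets satisfies*

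$$\inf_\psi\bar J_{1,n}(\psi)=\kappa\Big(1-\frac56\,9^{-n}-\frac3{10}\,25^{-n}-\frac89\,36^{-n}+o(36^{-n})\Big).\tag{8}$$

*The lower bound in (8) also holds for real orders.*

The lower bound is proved in Appendix D, and the matching construction is given in Appendix E.

Expanding (7) gives $\bar J_{1,n}(\psi_n)=\kappa(1-\frac569^{-n}-\frac3{10}25^{-n}+O(49^{-n}))$. Therefore

$$\frac{J_{1,n}(\psi_n)}{\inf_\psi J_{1,n}(\psi)}=1+\Big(\frac89+o(1)\Big)36^{-n}.$$

For large $n$, the spline wavelet is thus not a minimizer. Its denoising error (6) is nevertheless within a factor $1+(\frac{16}9+o(1))36^{-n}$ of the optimum, uniformly in $a$ and σ.

## VII. Summary and Conclusion

We determined the order of the optimal criterion for all $0<\alpha\le2$ and $\gamma\ge1$. For Cauchy processes of large integer order, we found its first four terms and showed that the Battle–Lemarié wavelet misses only the fourth.

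We have not determined the exact infimum at a fixed order, the exact leading constant for $\alpha\notin\{1,2\}$, or the upper bound in (8) for fractional orders.

## Appendix A: Proofs of Theorems 1 and 2

Define $V$ by $\hat V(\eta)=\pi^\gamma\hat\Psi(\pi\eta/\gamma)$. Then $\|V\|_\alpha=\bar J_{\alpha,\gamma}(\psi)$ and

$$|\hat V(\eta)|=|\eta/\gamma|^{-\gamma}|\hat\psi(\pi\eta/\gamma)|\le|\eta/\gamma|^{-\gamma}.\tag{9}$$

Write $g(u)=\hat V(\gamma+u)$.

### A. Lower Bound in Theorem 1

Let $\omega_1=\pi(1+1/\gamma)$. From (2) and $\int_0^\infty\Phi=\pi$,

$$\frac\pi\gamma\le\int_0^{\omega_1}(1-\Phi)=\sum_{j\ge0}2^j\int_0^{2^{-j}\omega_1}|\hat\psi|^2\le\int_0^{\omega_1}\frac{2\omega_1}{\omega}|\hat\psi(\omega)|^2d\omega.$$

Since $(1+u/\gamma)^{2\gamma-1}\le e^{u+1}$ for $-\gamma\le u\le1$, a change of variable gives

$$\int_{-\infty}^1e^u|g(u)|^2du\ge\frac1{4e}.\tag{10}$$

Fix $K\ge2$. Let $f$ and $f_+$ have Fourier transforms $g(K+u)\mathbf 1_{u\le0}$ and $g(K+u)\mathbf 1_{u>0}$. Then $|f+f_+|=|V|$, and (9) gives $2\pi\|f_+\|_2^2\le1/(1+K)$.

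Let $\mathcal P$ be the Poisson kernel with $\hat{\mathcal P}(u)=e^{-|u|/K}$. By (10),

$$2\pi\|\mathcal P*f\|_2^2=\int_{-\infty}^Ke^{2(u-K)/K}|g(u)|^2du\ge\frac1{4e^4}.$$

The function $f$ belongs to the Hardy space $H^2$ of a half-plane, so $|\mathcal P*f|^\alpha\le\mathcal P*|f|^\alpha$ [17]. Also $|f|^\alpha\le2|V|^\alpha+2|f_+|^\alpha$. Young's inequality in $L_{2/\alpha}$ yields

$$\|\mathcal P*f\|_2^\alpha\le2\|\mathcal P\|_{2/\alpha}\|V\|_\alpha^\alpha+2\|f_+\|_2^\alpha.$$

For $K$ large enough, depending only on α, the last term is at most half of the left side. This gives $\|V\|_\alpha\ge c_\alpha$.

### B. Upper Bounds

Let $h$ be smooth, with $|h(u)|^2+|h(-u)|^2=1$, $h=0$ on $(-\infty,-R]$, and $h=1$ on $[R,\infty)$. For $\gamma\ge3R$, set $m_0(\xi)=h(\gamma(1-2\xi/\pi))$ on $[0,\pi]$. Extend it by Hermitian symmetry and periodicity, and let $m_1(\xi)=e^{-i\xi}m_0(\pi-\xi)$. This defines a Meyer wavelet, which is symmetric when $h$ is real.

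Up to a translation, $V(y)=2\operatorname{Re}(e^{i\gamma y+i\theta}G_\gamma(y))$ for a constant θ, where

$$\hat G_\gamma(u)=(1+u/\gamma)^{-\gamma}\,h(u)\,h\big((\gamma-u)/2\big).$$

As $\gamma\to\infty$, this converges in the Schwartz space to $\hat G(u)=e^{-u}h(u)$. Averaging over the fast oscillation gives

$$\bar J_{\alpha,\gamma}\to\mu_\alpha\|G\|_\alpha\qquad(0<\alpha\le2).\tag{11}$$

Any real $h$ now proves the upper bound of Theorem 1 for large γ. One fixed smooth symmetric Meyer wavelet covers the remaining bounded range of γ.

For Theorem 2, consider $h_s(u)=(2\pi)^{-1/2}e^{su}\,\Gamma(\frac12+\frac{2isu}\pi)$. Then $|h_s|^2=(1+e^{-4su})^{-1}$, so $h_s=e^{i\chi}\sin\vartheta$ with $\tan\vartheta=e^{2su}$. The smooth phase χ and its derivatives grow at most polynomially.

Take a smooth cutoff equal to 1 near 0 and dilate it to have support in $[-R,R]$. Multiply χ by it. Multiply ϑ by it on $u\le0$, and extend the result by $\vartheta(u)+\vartheta(-u)=\pi/2$. This produces an admissible $h$. Since $2s>1$, we have $e^{-u}h\to e^{-u}h_s$ in the Schwartz space as $R\to\infty$. It therefore suffices to evaluate (11) for $\hat G=e^{-u}h_s$.

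Put $v=2su/\pi$, so that $(s-1)u=\pi v/q$. The identity

$$\int_{\mathbb R}\exp\big(y/2-e^{i\pi/q}e^y\big)e^{ivy}dy=e^{-i\pi/(2q)}e^{\pi v/q}\,\Gamma(\tfrac12+iv)$$

shows that

$$|G(-2sy/\pi)|=\frac{\pi}{2s\sqrt{2\pi}}\exp\big(y/2-e^y\cos(\pi/q)\big).$$

Integration gives $\|G\|_\alpha=K_\alpha^+$.

### C. Lower Bound in Theorem 2

Consider multiresolution wavelets with $\gamma\to\infty$ and $\|V\|_\alpha$ bounded. We have $\Phi(\pi+\epsilon)+\Phi(\pi-\epsilon)\le1$ for almost every ε. By the Hausdorff–Young inequality, $\hat V$ is bounded in $L_q$. Hence, by (9), the terms with $j\ge1$ in (2), evaluated at $\pi+\pi u/\gamma$, have a sum that tends to 0 locally in $L_1(du)$. In this sense,

$$e^{2u}|g(u)|^2+e^{-2u}|g(-u)|^2\ge1-o(1).\tag{12}$$

Fix an even Schwartz probability density $k_0$ with spectrum in $[-1,1]$, and let $k=Rk_0(R\,\cdot)$. Define $H$ by $\hat H=\hat kg$. For fixed $R$, the quantities $\|H\|_\alpha$, $\|H\|_\infty$, and $\|H'\|_\infty$ are bounded. Put

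$$W=\frac\pi\gamma\sum_{j\in\mathbb Z}(-1)^jk(\pi j/\gamma)\,V(\cdot-\pi j/\gamma).$$

For large γ, Poisson summation gives $\|W\|_\alpha\le\|V\|_\alpha$ and $\hat W(\eta)=\hat V(\eta)\sum_{m\text{ odd}}\hat k(\eta-m\gamma)$. By (9), $W-2\operatorname{Re}(e^{i\gamma y}H)\to0$ in $L_2$.

Fix $\delta>0$. Let Ω be the union of those intervals $\frac{2\pi}\gamma[j,j+1)$ on which $\sup|H|>\delta$. The function $H$ varies by $O(1/\gamma)$ on each interval. Thus Ω has bounded measure, and

$$\mu_\alpha\|H\mathbf 1_\Omega\|_\alpha\le\|V\|_\alpha+o(1),\qquad\|H\mathbf 1_{\Omega^c}\|_2^2\le\delta^{2-\alpha}\|V\|_\alpha^\alpha.\tag{13}$$

Let $\varrho(u)=(2\cosh2su)^{-(q-2)/2}$ and $w(u)=e^{2u}\varrho(u)$. The weight $w$ is bounded, and

$$\|w\|_s^s=\int_0^\infty\varrho=\frac1{8s}\mathrm B\Big(\frac{q-2}4,\frac{q-2}4\Big)=:Z.$$

By (12), $\int w|\hat H|^2\ge\int_0^\infty\varrho\,\hat k^2-o(1)$.

Beckner's inequality [16] states that $\|\hat f\|_q\le A\|f\|_\alpha$ with $A=(2\pi)^{1/q}(\alpha^{1/\alpha}/q^{1/q})^{1/2}$. Since $1/s+2/q=1$, Hölder's inequality and (13) give

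$$\Big(\int w|\hat H|^2\Big)^{1/2}\le Z^{1/(2s)}A\mu_\alpha^{-1}\|V\|_\alpha+O(\delta^{1-\alpha/2})+o(1).$$

Let $\gamma\to\infty$, then $\delta\to0$, then $R\to\infty$. We obtain $\liminf\|V\|_\alpha\ge\mu_\alpha Z^{1/q}/A=\mu_\alpha K_\alpha^-$. ∎

## Appendix B: Proof of Proposition 1

From now on $U=\pi^\gamma\Psi$, so that $\|U\|_1=\bar J_{1,\gamma}$. If $U\in L_1$, the Fourier coefficients of $\sum_k(-1)^kU(t+k)$ are the numbers $\hat U(m\pi)$ with $m$ odd. Parseval's identity gives

$$\int U(t_0+t)\operatorname{sq}(t)\,dt=\frac4\pi\operatorname{Re}\sum_{m\equiv1\ (4)}\frac im\hat U(m\pi)e^{im\pi t_0}.\tag{14}$$

For $\psi_n$, formula (5) gives $\hat U=(\pi/4)^n\,\hat\Theta\,D$, where

$$\hat\Theta(\omega)=e^{-i\omega/2}\hat M(\omega/2)E(\omega/2+\pi),\qquad D(\omega)=\big[E(\omega)E(\omega/2)E(\omega/2+\pi)\big]^{-1/2}.$$

*Sign of Θ.* We have $\Theta(t)=2\sum_{|k|<n}(-1)^kM(k)M(2t-1-k)$, with support in $[1-n,n]$. The substitution $k\mapsto2t-1-k$ shows that Θ vanishes at the integers.

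Form the collocation determinant of the $2n-1$ functions $M(2t-1-k)$ at the $2n-2$ integers $2-n,\dots,n-1$ and at one variable point $t$. By the Schoenberg–Whitney theorem it is nonzero at $t=1/2$. Hence the combinations that vanish at these integers form a one-dimensional space, and Θ is a multiple of the determinant.

Ordering the points and applying total positivity shows that $\Theta(t)\sin\pi t$ has constant sign. It is nonnegative, because $\Theta(1/2)=\frac1\pi\int_0^{2\pi}E(\omega)E(\omega+\pi)d\omega>0$.

*Coefficients of $D$.* Put $z=e^{i\omega}$. By (4), $D(\omega+\pi)$ is a positive multiple of

$$\prod_j|(1-\lambda_jz)(1+\lambda_j^2z)|^{-1}=\Big|\exp\sum_{m\ge1}\nu_mz^m\Big|^2,\qquad m\nu_m=\frac12\sum_j\big(\lambda_j^m+(-\lambda_j^2)^m\big)\ge0.\tag{15}$$

Let $(f_l)_{l\ge0}$ be the probability distribution with generating function $\exp\sum_m\nu_m(z^m-1)$. Let $p_k=\sum_lf_lf_{l+|k|}$, so that $\sum_kp_k=1$. Then, for some $c>0$,

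$$U(t)=c\sum_k(-1)^kp_k\,\Theta(t-k).\tag{16}$$

Every term has the sign of $\sin\pi t$, which proves the first claim.

Finally, $E(\pi)=2\Lambda_n(2/\pi)^{2n}$ gives

$$\hat U(m\pi)=-i\,m^{-2n}/\sqrt{2\Lambda_n}\qquad(m\equiv1\bmod4).\tag{17}$$

Since $\|U\|_1=\int U\operatorname{sq}$, formula (7) follows from (14). ∎

## Appendix C: Proof of Theorem 3

Let $X=\|U\|_1<\infty$. Then $\hat\psi$ is continuous and $|\hat\psi(\pi x)|\le X|x|^\gamma$. Hence Φ is continuous, and

$$1-\Phi(\pi x)\le X^2|x|^{2\gamma}/(1-4^{-\gamma}).\tag{18}$$

**Lemma 1:** *Suppose that $X^2<1-4^{-\gamma}$. There is a continuous, even, $2\pi$-periodic function $P$ with values in $[0,1]$ such that, with $Q=1-P$ and for every ξ,*

$$\Phi(2\xi)=P(\xi)\Phi(\xi),\qquad|\hat\psi(2\xi)|^2=Q(\xi)\Phi(\xi),\qquad P(\xi+\pi)=Q(\xi).\tag{19}$$

*The sums $\sum_k\Phi(\xi+2\pi k)$ and $\sum_k|\hat\psi(\xi+2\pi k)|^2$ are at most 1 everywhere. Moreover, for $m\equiv5\bmod8$,*

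$$2\,\overline{\hat U(\pi)}\,\hat U(m\pi)=-4^{-\gamma}\,\overline{\hat U(\pi/2)}\,\hat U(m\pi/2).\tag{20}$$

*Proof:* By (18), Φ is positive on a neighborhood of $[-\pi,\pi]$, so ψ is a multiresolution wavelet. On that neighborhood, $P=|m_0|^2$ agrees a.e. with the continuous even function $\Phi(2\xi)/\Phi(\xi)$. Thus (19) and the two inequalities extend to all points by continuity. In particular, $Q(\pi/2)=1/2$.

For odd $k$, (3) gives, a.e.,

$$\overline{\hat\psi(2\xi)}\hat\psi(2\xi+4\pi k)=Q(\xi)\overline{\hat\varphi(\xi)}\hat\varphi(\xi+2\pi k)=-Q(\xi)\overline{\hat\psi(\xi)}\hat\psi(\xi+2\pi k).$$

The second equality is the orthogonality of the columns in (3) at $\xi/2$. The outer expressions are continuous. Taking $\xi=\pi/2$ and $m=1+4k$ gives (20). ∎

Put $u_x=\hat U(\pi x)e^{i\pi xt_0}$, with $t_0$ chosen so that $u_1=-i|u_1|$. Denote the integral (14) by $I$. Then

$$X\ge I=\kappa\sqrt2\,\operatorname{Re}\sum_{m\equiv1\ (4)}\frac{iu_m}m.\tag{21}$$

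Under the hypothesis of Lemma 1, let $\beta^2=1-\Phi(\pi/2)$. Then $2|u_1|^2=1-\beta^2$, and so $2\sum_{m=3,5,\dots}|\hat\psi(m\pi)|^2\le\beta^2$. Also

$$\sum_{m=3,5,\dots}m^{-2\gamma-2}\le9^{1-\gamma}\Big(\frac{\pi^4}{96}-1\Big)\le(0.364\cdot3^{-\gamma})^2.$$

By the Cauchy–Schwarz inequality,

$$I/\kappa\ge\sqrt{1-\beta^2}-0.364\,\beta\,3^{-\gamma}.\tag{22}$$

*Part 1.* Let $\epsilon=4^{-\gamma}$ and suppose that $X<\kappa(1-\frac23\epsilon)$. Then $X^2<0.811(1-\epsilon)$, so Lemma 1 applies, and (18) gives $\beta^2\le0.811\epsilon\le0.203$. In this range $\sqrt{1-\beta^2}\ge1-0.53\beta^2$. Thus (22) gives $X/\kappa\ge1-0.43\epsilon-0.22\epsilon$, a contradiction.

*Part 2.* For a Meyer wavelet with $X<\infty$, the first sum in (1) is locally finite and continuous. Hence $|\hat\psi(\pi)|^2=1/2$. All other terms in (21) vanish, so $X\ge\kappa$.

*Part 3.* Apply the construction of Appendix A-B to the real profile $|h_1|$. Then $\hat G(u)=(2\cosh2u)^{-1/2}$. This is a constant times a product of the characteristic functions $(1+c_ju^2)^{-1/2}$, with $c_j>0$. Hence $G\ge0$ and $\|G\|_1=\hat G(0)=2^{-1/2}$. Since $\mu_1=4/\pi$, the limit in (11) is κ. ∎

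## Appendix D: Lower Bound in Theorem 4

Let $\gamma\to\infty$ through real values. We may assume that $X\le\kappa$, so that Lemma 1 applies. We keep the notation of Appendix C. Note that $|u_x|\le\min(1,|x|^{-\gamma})$, and that (22) gives $I/\kappa\ge1-O(4^{-\gamma})$. Set

$$\delta=(2/3)^\gamma,\qquad\rho=(9/25)^\gamma,\qquad r_\theta=\sum_{k\in\mathbb Z}u_{\theta+2k}.$$

*Step 1: The cost of displaced zeros.* Consider the 8-periodic function

$$W(t)=8\sum_kU(t_0+t+8k)=\sum_{x\in\mathbb Z/4}u_xe^{i\pi xt}.$$

The mean of $|W|$ is at most $X$, and the mean of $W\operatorname{sq}$ is $I$. The terms with $|x|\ge1$ converge in $C^1$ to $\sqrt2\sin\pi t$.

Let ℓ be a subsequential limit of the sum of the other seven terms. The mean of $|\sqrt2\sin\pi t+\ell|$ is at most κ, which is the mean of $(\sqrt2\sin\pi t+\ell)\operatorname{sq}$. Hence $\sqrt2\sin\pi t+\ell$ has the sign of $\sin\pi t$, and ℓ vanishes at the integers. A trigonometric polynomial of degree 3 with eight zeros per period is zero. Therefore $W\to\sqrt2\sin\pi t$ in $C^1$.

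It follows that $W$ and sq disagree in sign only between each integer $k$ and a nearby zero of $W$. That interval contributes $(1+o(1))W(k)^2/(\sqrt2\pi)$ to $\int(|W|-W\operatorname{sq})$. The numbers $r_\theta$ with $\theta\in\frac14\mathbb Z$ modulo 2 are the discrete Fourier coefficients of $W(0),\dots,W(7)$. Parseval's identity gives

$$X/\kappa\ge I/\kappa+\big(\tfrac12-o(1)\big)\big(|r_{1/4}|^2+|r_{1/2}|^2+|r_{3/4}|^2\big).\tag{23}$$

In particular, these three numbers are $O(2^{-\gamma})$.

*Step 2: The sizes of the harmonics.* The bounds on $r_{1/4}$ and $r_{1/2}$ give $u_{1/4}=O((4/7)^\gamma)$ and $v:=|u_{1/2}|=O(\delta)$. By (2),

$$1-\Phi(\pi/4)=O(49^{-\gamma}),\qquad2|u_1|^2=\Phi(\pi/2)=1-4^{-\gamma}v^2+O(49^{-\gamma}).\tag{24}$$

The bound on $r_{3/4}$ gives $|u_{3/4}|=|u_{5/4}|+O(2^{-\gamma})$. Let $Q_*=Q(3\pi/8)$. By (19),

$$|u_{3/4}|^2=(4/3)^{2\gamma}Q_*\Phi(3\pi/8),\qquad|u_{5/4}|^2=(4/5)^{2\gamma}(1-Q_*)\Phi(5\pi/8).$$

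The first identity and (18) show that $Q_*=O((9/16)^\gamma)$. Comparing the two identities then gives

$$Q_*=\rho\big(1+O((5/8)^\gamma)\big)=\rho+o(4^{-\gamma}).$$

By (19), $|\hat\psi(\omega)|^2\le P(\omega/4)$. At $\omega=3\pi/2$, $5\pi/2$, and $11\pi/2$, this bound equals $1-Q_*$, $Q_*$, and $Q_*$, respectively. Hence

$$|u_{3/2}|\le\delta(1-\rho/2)+o(6^{-\gamma}),\qquad|u_{5/2}|\le\delta\rho+o(6^{-\gamma}),\tag{25}$$

and $u_{11/2}=o(6^{-\gamma})$. For $m=-7$ and $m=9$ we have $|\hat\psi(m\pi/2)|^2\le Q(\pi/4)=O(4^{-\gamma})$, so $u_{m/2}=O(7^{-\gamma})$. For $|m|\ge13$ we use $|u_{m/2}|\le|m/2|^{-\gamma}$. Altogether,

$$\sum_{m\equiv1\ (4),\ |m|\ge7}|u_{m/2}|=o(6^{-\gamma}).\tag{26}$$

Write $u_{1/2}=ve^{i\chi}$, $w_3=-e^{-i\chi}u_{-3/2}$, and $w_5=-e^{-i\chi}u_{5/2}$. By (26),

$$v=w_3+w_5+r,\qquad\text{where }|r|\le|r_{1/2}|+o(6^{-\gamma}).\tag{27}$$

*Step 3: Expansion of $I$.* With $\zeta=e^{2\pi it_0}$, identity (20) gives

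$$2|u_1|\,iu_{-3}=4^{-\gamma}v\bar\zeta w_3,\qquad2|u_1|\,iu_5=4^{-\gamma}v\zeta w_5.$$

By (20) and (26), the other terms of (21) with $m\equiv5\bmod8$ contribute $o(36^{-\gamma})$.

For $m\equiv1\bmod8$ with $m\ne1$, Lemma 1 gives $|\hat\psi(m\pi)|^2\le\Phi(m\pi/4)\le1-\Phi(\pi/4)$. By (24), these terms contribute $O(49^{-\gamma})$.

Using (24) once more for $m=1$, we obtain

$$I/\kappa\ge1-4^{-\gamma}\mathcal G-o(36^{-\gamma}),\qquad\mathcal G=\frac{v^2}2+v\Big|\frac{w_3}3-\frac{\bar w_5}5\Big|.\tag{28}$$

*Step 4: Optimization.* We claim that

$$\mathcal G\le\delta^2\Big(\frac56+\frac3{10}\rho\Big)+\frac43\delta|r|+O(|r|^2)+o(9^{-\gamma}).\tag{29}$$

Let $a_3=\operatorname{Re}w_3$ and $a_5=\operatorname{Re}w_5$. Both $w_5$ and $r$ are $o(\delta)$. If $a_3<\delta/2$, then $\mathcal G\le(\frac18+\frac16+o(1))\delta^2$, and (29) holds.

Suppose that $a_3\ge\delta/2$. Since $v$ is real, (27) gives $\operatorname{Im}w_3=O(\delta\rho+|r|)$. Use $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$, valid for $\operatorname{Re}z>0$, together with $v\le a_3+a_5+|r|$. This gives

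$$\mathcal G\le\frac12(a_3+a_5+|r|)^2+(a_3+a_5+|r|)\Big(\frac{a_3}3-\frac{a_5}5\Big)+O(\delta^2\rho^2+|r|^2).$$

In this range the polynomial increases in both $a_3$ and $a_5$. Inserting the bounds (25) proves (29), because $\delta^2\rho^2=o(9^{-\gamma})$.

Combining (23) and (27)–(29),

$$\frac X\kappa\ge1-\frac569^{-\gamma}-\frac3{10}25^{-\gamma}-\frac436^{-\gamma}|r_{1/2}|+\Big(\frac12-o(1)\Big)|r_{1/2}|^2-o(36^{-\gamma}).$$

The minimum over $|r_{1/2}|$ of the two terms that contain it is $-(\frac89+o(1))36^{-\gamma}$. ∎

## Appendix E: Upper Bound in Theorem 4

Here $U$, φ, $m_0$, and $m_1$ belong to $\psi_n$, and $n$ is large. Constants are independent of $n$. We write $x=\omega/\pi$ and $\lambda=\max_j\lambda_j$.

*Step 1: Estimates in a strip.* Put $\omega=\pi+\pi u/n$. By (4),

$$\frac{E(\omega)}{\hat M(\omega)}=\sum_k\Big(\frac\omega{\omega+2\pi k}\Big)^{2n}=1+e^{4u}+o(1).\tag{30}$$

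This holds uniformly for $0\le\operatorname{Re}\omega\le\pi$ with $\operatorname{Im}u$ bounded, and also for $u$ in compact sets. Modulo $2\pi$, the zeros of $E$ are $\pi\pm i\log\lambda_j$. Hurwitz's theorem therefore gives $n\log(1/\lambda)\to\pi^2/4$.

Let Σ be the strip $|\operatorname{Im}\omega|\le\frac78\log(1/\lambda)$. For $\omega\in\Sigma$ with $0\le\operatorname{Re}\omega\le\pi$, the modulus of (30) is bounded above and below. Substitution in (5) gives, for these ω,

$$|m_0(\omega/2)|\asymp1,\qquad|m_1(\omega/2)|\asymp|x/(2-x)|^n.\tag{31}$$

By symmetry and periodicity, both functions are analytic and bounded on Σ.

Since $|m_0|\le1$ on $\mathbb R$, the three-lines theorem gives $|m_0(2^{-j}\omega)|\le C^{2^{1-j}}$ for $\omega\in\Sigma$ and $j\ge1$. Thus every subproduct of $\hat\varphi$ is bounded on Σ, and

$$|\hat U(\omega)|\le C\big(1+\big||\operatorname{Re}x|-1\big|\big)^{-n}\qquad(\omega\in\Sigma).\tag{32}$$

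*Step 2: A lower bound for $|U|$.* By (15), $\frac12(1-\lambda)\lambda^m\le m\nu_m\le n\lambda^m$. The distribution $(f_l)$ therefore has mean $O(n^2)$ and variance $O(n^3)$. It gives mass at least $1/2$ to an integer interval $[l_0,l_1]$ with $l_1=O(n^2)$ and $l_1-l_0=O(n^{3/2})$.

Differentiating its generating function gives, for $l>l_1$,

$$lf_l=\sum_{m=1}^lm\nu_mf_{l-m}\ge\tfrac14(1-\lambda)\lambda^{l-l_0}.$$

Consequently, $p_k\ge f_{l_1+1}f_{l_1+1+|k|}\ge e^{-C\sqrt n}\lambda^{|k|}/(1+|k|)$.

By (16) and (17),

$$c\sum_k|\Theta(t-k)|=\Big|\sum_k(-1)^kU(t+k)\Big|=\sqrt{2/\Lambda_n}\,\Big|\sum_{m\equiv1\ (4)}m^{-2n}\sin m\pi t\Big|\ge|\sin\pi t|.$$

Only terms with $|k-t|\le n$ contribute to (16), and they have the same sign. Hence

$$|U(t)|\ge e^{-C\sqrt n}\,\frac{\lambda^{|t|}}{1+|t|}\,|\sin\pi t|.\tag{33}$$

*Step 3: The perturbed wavelet.* Let $r=\frac436^{-n}$ and $Z=\sum_k|U'(k)|$. For a phase θ chosen in Step 4, define

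$$y_k=\frac{2r}Z|U'(k)|\cos\Big(\frac{\pi k}2+\theta\Big),\qquad Y(\omega)=\sum_ky_ke^{-ik\omega}.$$

We shall perturb $U$ so that its values at the integers become approximately $y_k$.

Since $|U'(k)|=(-1)^kU'(k)$, Poisson summation gives

$$\sum_k|U'(k)|e^{-ik\omega}=\sum_{m\text{ odd}}i(\omega+m\pi)\hat U(\omega+m\pi).$$

At $\omega=0$, (17) shows that $Z\to\sqrt2\pi$. By (32), the sum is $O((1+|\operatorname{Re}x|)^{-n})$ for $\omega\in\Sigma$ with $|\operatorname{Re}x|\le1$. It follows that

$$Y(\pi/2)=(1+o(1))re^{i\theta},\qquad\sum_k\frac{y_k^2}{|U'(k)|}=(1+o(1))\frac{\kappa r^2}2,\tag{34}$$

and that $|Y(\omega)|\le Cr(1+|\operatorname{Re}x-\frac12|)^{-n}$ for $\omega\in\Sigma$ with $0\le\operatorname{Re}x\le1$.

Define the periodic function

$$b(\omega)=\pi^{-n}(1-e^{i\omega})^nE(\omega)^{-1/2}Y(\omega),$$

which has real Fourier coefficients. By (30), $|b|\asymp|x|^n|Y|$ for $|\operatorname{Re}x|\le1$, and $|b(\pi/2)|=(1+o(1))r2^{-n}$. Since $x/(1+|x-\frac12|)\le\frac23$ on $[0,1]$,

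$$|b(\omega)|\le C\min(9^{-n},\,6^{-n}|x|^n)\qquad(\omega\in\Sigma).\tag{35}$$

The new filters are

$$\begin{pmatrix}\tilde m_0(\xi)\\ \tilde m_1(\xi)\end{pmatrix}=\frac1{\sqrt{1+b(2\xi)b(-2\xi)}}\begin{pmatrix}1&-b(-2\xi)\\ b(2\xi)&1\end{pmatrix}\begin{pmatrix}m_0(\xi)\\ m_1(\xi)\end{pmatrix}.$$

This transformation is π-periodic and is unitary for real ξ. Also $\tilde m_0(0)=1$, and $\tilde m_0$ has no zero on $[-\pi/2,\pi/2]$. The new filters therefore define a wavelet $\tilde\psi$, with scaling function $\tilde\varphi$ and normalized integral $\tilde U$.

The subproduct bound of Step 1 applies to $\tilde m_0$ as well. Telescoping the infinite products and using (35) gives, on Σ,

$$|\hat{\tilde\varphi}-\hat\varphi|+|\hat{\tilde\psi}-\hat\psi_n|\le C9^{-n}\log(2+|x|).\tag{36}$$

Write $\tilde U=U+S+T$, where

$$\hat S=(-ix)^{-n}\,b\,\hat\varphi=Y\hat M/E.$$

By (4), $S(k)=y_k$. By (31), (35), and (36), we have on Σ

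$$|\hat S|\le C6^{-n}\min(1,|x|^{-n}),\qquad|\hat T|\le C9^{-n}\min(1,|x|^{-n})\log(2+|x|).$$

The second bound uses $|\tilde m_1(\omega/2)|\le C\min(1,|x|^n)$. Shifting the contours of the inverse Fourier transforms to the boundary of Σ gives

$$|S|+|S'|\le C6^{-n}\lambda^{7|t|/8},\qquad|T|+|T'|\le C9^{-n}\lambda^{7|t|/8},\qquad|U''|\le C\lambda^{7|t|/8}.\tag{37}$$

*Step 4: The gain.* Write $(m_1/m_0)(\pi/4)=\tau e^{i\chi}$. By (5) and (30), $\tau=(1+o(1))3^{-n}$. Unitarity gives $(m_1/m_0)(-3\pi/4)=-\tau^{-1}e^{i\chi}$. Choose θ so that $b(\pi/2)=(1+o(1))r2^{-n}e^{i\chi}$.

We apply (14) to $\tilde U-U$ with $t_0=0$. By (36), the terms with $|m|\ge5$ contribute $O(45^{-n})$. For $m=1$ and $m=-3$,

$$\frac{\hat{\tilde U}(m\pi)}{\hat U(m\pi)}=\frac{\tilde m_1}{m_1}\Big(\frac\pi2\Big)\prod_{j\ge2}\frac{\tilde m_0}{m_0}\Big(\frac{m\pi}{2^j}\Big).$$

The first factor is $1+O(9^{-n})$. It has modulus 1, because both filters have real coefficients and hence squared modulus $1/2$ at $\pi/2$. Its real part is therefore $1+O(81^{-n})$.

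By (31) and (35), the product over $j\ge3$ is $1+O(168^{-n})$ for $m=1$ and $1+O(9^{-n})$ for $m=-3$. The factor with $j=2$ is

$$1-(1+o(1))\,r\,6^{-n}\quad(m=1),\qquad 1+(1+o(1))\,r\,(3/2)^n\quad(m=-3).$$

Together with (17), this gives

$$\int\tilde U\operatorname{sq}=\|U\|_1-\tfrac43\kappa r6^{-n}+o(36^{-n}).\tag{38}$$

*Step 5: The loss.* It remains to bound $\int(|\tilde U|-\tilde U\operatorname{sq})$. Split the line into the intervals $|t-k|\le1/2$. The integrand is at most $2|S+T|$. By (37), the intervals with $\lambda^{|k|}<6^{-2n}$ contribute $O(n6^{-11n/4})=o(36^{-n})$.

On each remaining interval, $|k|=O(n^2)$ and $\lambda^{7|t|/8}\le C6^{n/4}\lambda^{|k|}$. By (33),

$$|U(t)|\ge e^{-C\sqrt n}\lambda^{|k|}|t-k|,\qquad|U'(k)|\ge e^{-C\sqrt n}\lambda^{|k|}.$$

Comparison with (37) shows that $\tilde U$ can disagree in sign with sq only for $|t-k|\le6^{-n/2}$. There,

$$|\tilde U'(t)-U'(k)|\le C6^{-n/4}\lambda^{|k|}=o(|U'(k)|),$$

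uniformly in $k$. The interval thus contributes at most $(1+o(1))(y_k+T(k))^2/|U'(k)|$.

Summed over these intervals, $T(k)^2/|U'(k)|$ is at most $e^{C\sqrt n}81^{-n}$. By (34) and the triangle inequality in $\ell_2$, the total loss is at most $\frac12\kappa r^2+o(36^{-n})$.

Adding (38) and inserting $r=\frac436^{-n}$, we find

$$\|\tilde U\|_1\le\|U\|_1+\kappa\Big(\frac{r^2}2-\frac43r6^{-n}\Big)+o(36^{-n})=\|U\|_1-\frac89\kappa\,36^{-n}+o(36^{-n}).$$

With the expansion of (7), this is the upper bound in (8). ∎
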